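# The Exact Codimension of the Basin of the Saddle Points in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Hausdorff dimension of the set of initializations from which gradient flow on a linear neural network fails to reach a global minimum of the square loss. Let $d_*$ be the smallest hidden width and $q$ the rank of the input–output covariance. For every depth, all widths and all data, this set has codimension at least $1+\max(d_*-q,0)$. Equality holds whenever $q\ge1$ and the optimal prediction on the training set is unique. The overfitting conjecture of Chitour, Liao and Couillet, which asks only for measure zero, follows at every depth. We also bound the codimension for an arbitrary polynomial loss. The upper bound on the dimension combines the recent non-oscillation theorem for gradient trajectories with a monotonicity formula for pairs of trajectories. The lower bound is topological.

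## 1. Introduction

Linear networks are the simplest models in which depth makes training non-convex. For the square loss, all local minima are global [6, 10], and the saddle points whose Hessian has a negative eigenvalue attract only a null set [5, 13]. With $H\ge2$ hidden layers there are also saddle points with positive semidefinite Hessian, classified in [2]. Stable manifold theory does not bound their basins of attraction.

Chitour, Liao and Couillet [7] proved that every gradient trajectory converges. Their *overfitting conjecture* (OVF) states that the limit is a global minimum for almost every initialization. They proved it for $H=1$ and generic data, using normal hyperbolicity.

We ask for the exact size of the set $\mathcal B$ of initializations that do not lead to a global minimum. Let $n$ be the number of weights, $d_*$ the smallest hidden width and $q\geq1$ the rank of $YX^{\mathsf T}$. We prove that

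$$\dim_{\mathcal H}\mathcal B=n-1-\max(d_*-q,\,0).$$

The inequality $\le$ holds for all data. Equality requires only that the optimal prediction be unique, which is automatic when $d_*\ge q$. The codimension therefore does not depend on the depth, and it grows by one with each unit of $d_*$ above $q$.

The closest earlier result for general depth is due to Bah, Rauhut, Terstiege and Westdickenberg [5]. For almost every initialization, they show that the limiting product minimizes the loss among matrices of its own rank. They show that this rank is the optimal one only for $H=1$. Convergence to global minima is also known under conditions on the initialization [3, 15], and for balanced networks with a layer of width one [9]. The blow-up method of [1] handles degenerate saddles whose leading Taylor term satisfies strictness and isolation conditions. We know of no published proof of (OVF) for general depth, nor of an earlier computation of $\dim_{\mathcal H}\mathcal B$ for deep networks.

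Our argument has three steps.

1. Along a trajectory converging to a saddle, we study the Hessian multiplied by the time $t$. We count the directions that are expanding, or neutral and transverse to an algebraic set containing the limit.
2. We show, for any polynomial gradient flow, that each such direction costs one unit of dimension.
3. We exhibit a sphere of global minima that cannot be contracted within a low sublevel set. This gives the matching lower bound.

The first two steps use the non-oscillation theorem from Ding's recent preprint [8], which we take as a black box.

*Structure of the paper.* Section 2 gives the model, the results we quote and our theorems. Section 3 studies critical points and the Hessian near them. Section 4 proves the dimension bounds, and Section 5 lists open questions.

*Notations.* Norms and inner products are Euclidean or Frobenius. We write $\mathcal H^s$ for Hausdorff measure and $\dim_{\mathcal H}$ for Hausdorff dimension. We set $W_{j:i}=W_j\cdots W_i$, which is the identity if $j<i$. A dot denotes $d/dt$, and **a prime denotes $t\,d/dt$**.

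## 2. System Model and Main Results

### 2.1. Problem Setup

Fix $H\ge1$, put $N=H+1$, and fix positive widths $d_0=d_x,d_1,\dots,d_H,d_N=d_y$. The state is $W=(W_1,\dots,W_N)$ with $W_j\in\mathbb R^{d_j\times d_{j-1}}$. It ranges over a Euclidean space $\mathcal X$ of dimension $n$. Put

$$P(W)=W_{N:1},\qquad d_*=\min(d_1,\dots,d_H).$$

**Definition 2.1 (GDD).** For a polynomial $\ell$ on $\mathbb R^{d_y\times d_x}$, let $L=\ell\circ P$ and $G(W)=\nabla\ell(P(W))$. The gradient descent dynamics is

$$\dot W_j=-\nabla_{W_j}L=-W_{N:j+1}^{\mathsf T}\,G\,W_{j-1:1}^{\mathsf T},\qquad 1\le j\le N. \tag{1}$$

The *square loss* is $\ell(P)=\frac12\|Y-PX\|^2$, for arbitrary $X\in\mathbb R^{d_x\times m}$ and $Y\in\mathbb R^{d_y\times m}$. Let the columns of $V$ be an orthonormal basis of the row space of $X$, and put $\bar Y=YV$ and $\bar P=PXV$. Then

$$L=\tfrac12\|\bar Y-\bar P\|^2+\text{const}.$$

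Let $q=\operatorname{rank}\bar Y=\operatorname{rank}(YX^{\mathsf T})$, and let $\sigma_1\ge\dots\ge\sigma_q>0$ be the nonzero singular values of $\bar Y$. The reduced system studied in [7] is the case $X=I$. The assumptions made there give $q=d_y\le d_*$.

### 2.2. Convergence Analysis

By Łojasiewicz's theorem [14], a bounded trajectory $x(t)$ of a polynomial gradient flow converges to a critical point $x_\infty$, with $|x(t)-x_\infty|=O(t^{-a})$ for some $a>0$.

**Proposition 2.2** ([7]; [5, Theorem 3.2]). *For the square loss, every trajectory of (1) converges to a critical point.*

These references take $X$ of full row rank. In general, the restriction of $W_1$ to $(\operatorname{im}X)^\perp$ is constant in time and does not enter $L$. The flow is thus the product of a flow with full-row-rank data and a stationary flow on a vector space. Such a factor does not change codimensions. In proofs about the square loss, we may therefore assume that $X$ has full row rank.

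The next statement was known as the non-oscillation conjecture. We need it only when $f$ and $g$ are polynomials.

**Theorem 2.3** (Ding [8]; see also [18]). *Let $f$ be real analytic, and let a solution of $\dot x=-\nabla f(x)$ converge to a point $x_\infty$ of its domain. If $g$ is real analytic near $x_\infty$, then $g(x(t))$ is either zero for all large $t$ or nonzero for all large $t$.*

A *Hardy field* is a field of germs of real functions at $t=+\infty$ that is closed under differentiation. Each of its elements has a limit in $[-\infty,\infty]$.

**Lemma 2.4.** *Let $x(t)$ be a convergent trajectory of $\dot x=-\nabla f(x)$, with $f$ a polynomial. There is a real closed Hardy field $K$ containing $\mathbb R$, $t$ and the coordinates of $x(t)$. Moreover:*

*(a) If $g\in K$ is bounded, then $g'\to0$.*

*(b) If $g\in K$ and $C^{-1}t^{a_1}\le|g|\le Ct^{a_2}$, then $g'/g$ has a limit in $[a_1,a_2]$.*

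*(c) A semialgebraic condition on $(t,x(t))$ is eventually true or eventually false. If a semialgebraic condition on $(t,x(t),\delta)$ has a real solution $\delta$ for arbitrarily large $t$, then it has a solution with coordinates in $K$.*

*Proof.* The curve $(x(t),(2t)^{-1/2})$ is a convergent gradient trajectory of $f(x)+z^4/4$. By Theorem 2.3, every polynomial in $(t,x(t))$ has eventually constant sign. These germs form a ring closed under differentiation, so its fraction field is a Hardy field. Its real closure $K$ is also a Hardy field [4, §9.1].

For (a), a nonzero limit of $g'$ would make $|g|$ grow at least logarithmically. Part (b) is l'Hôpital's rule for $\log|g|/\log t$. Part (c) follows from quantifier elimination in real closed fields. ∎

The spectral theorem holds over $K$, so we can write

$$M(t):=t\,\nabla^2f(x(t))=\sum_{a=1}^n m_a(t)\,e_a(t)e_a(t)^{\mathsf T} \tag{2}$$

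with $m_a\in K$ and orthonormal vectors $e_a\in K^n$.

**Definition 2.5.** The *exponents* of the trajectory are $\mu_a=\lim m_a\in[-\infty,\infty]$. We denote by $E^-$, $E^0$ and $E^+$ the spans of the vectors $\lim e_a$ with $\mu_a<0$, $\mu_a=0$ and $\mu_a>0$, respectively.

These spaces depend on the trajectory and not only on its limit. A negative eigenvalue of $\nabla^2f(x_\infty)$ gives an exponent $-\infty$.

### 2.3. A Sharp Form of Conjecture (OVF)

**Theorem 2.6.** *Consider the square loss with any depth, any widths and any data such that $q\ge1$. Let $\mathcal B\subset\mathcal X$ be the set of initial points whose trajectory does not converge to a global minimum, and put*

$$c=1+\max(d_*-q,\,0).$$

*(i) The set $\mathcal B$ is closed and $\dim_{\mathcal H}\mathcal B\le n-c$.*

*(ii) Suppose that $d_*\ge q$, or that $d_*<q$ and $\sigma_{d_*}>\sigma_{d_*+1}$. Then $\mathcal H^{n-c}(\mathcal B)>0$, and so $\dim_{\mathcal H}\mathcal B=n-c$.*

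If $q=0$, then $\mathcal B$ is empty by Lemma 3.1. Under the assumptions of [7], the codimension is exactly $d_*-d_y+1$ for every $H$. In particular, Conjecture (OVF) holds.

Part (i) rests on a statement that does not require $\ell$ to be convex.

**Theorem 2.7.** *Let $\ell$ be any polynomial and let $0\le r<d_*$. The initial points whose trajectory converges to some $W^*$ with $G(W^*)\ne0$ and $\operatorname{rank}P(W^*)=r$ form a set of Hausdorff dimension at most $n-(d_*-r)$.*

Neither of the following consequences can be deduced from a measure-zero statement.

**Corollary 2.8.** *In the setting of Theorem 2.6:*

*(i) On every $C^1$ submanifold of $\mathcal X$ of codimension less than $c$, almost every point leads to a global minimum.*

*(ii) Let $\psi:\mathbb R^k\to\mathcal X$ be locally Lipschitz, with $k<c$. For almost every $v\in\mathcal X$, all the points $v+\psi(\theta)$, $\theta\in\mathbb R^k$, lead to global minima.*

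*Proof.* The submanifold in (i) has dimension greater than $\dim_{\mathcal H}\mathcal B$. In (ii), the exceptional vectors $v$ form a locally Lipschitz image of $\mathcal B\times\mathbb R^k$, which has dimension at most $n-c+k<n$. ∎

**Remark 2.9.** The gap condition in Theorem 2.6(ii) cannot be dropped. For $H=d_1=1$ and $X=Y=I_2$, the only saddle is the origin, and it is nondegenerate of index two. Then $\mathcal B$ has codimension two, while $c=1$.

## 3. Study of Critical Points

### 3.1. Critical Points Condition

The equations (1) for $j=1$ and $j=N$ show that every critical point satisfies

$$P^{\mathsf T}G=0,\qquad GP^{\mathsf T}=0. \tag{3}$$

The next lemma is classical; compare [2, 5, 6].

**Lemma 3.1.** *Consider the square loss with $X$ of full row rank. Let $W^*$ be a critical point that is not a global minimum, and let $r=\operatorname{rank}P(W^*)$. Then $G(W^*)\neq0$ and $r<q$. If $r=d_*$, the Hessian at $W^*$ has a negative eigenvalue.*

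*Proof.* Convexity of $\ell$ gives $G\ne0$. We have $G=(\bar P-\bar Y)(XV)^{\mathsf T}$ with $XV$ invertible. By (3), the matrices $\bar P$ and $\bar Y-\bar P\neq0$ have orthogonal column spaces and orthogonal row spaces. Their singular value decompositions therefore combine into one of $\bar Y$. Hence $r<q$.

Suppose $r=d_*$. Since $\bar P$ is not optimal, the Eckart–Young theorem gives singular triples $(s,u,v)$ of $\bar P$ and $(\tilde s,\tilde u,\tilde v)$ of $\bar Y-\bar P$ with $\tilde s>s>0$. Rotate $u$ towards $\tilde u$ and $v$ towards $\tilde v$, both by an angle $\theta$. This is realized by a smooth curve in $\mathcal X$ that multiplies $W_N$ on the left and $W_1$ on the right. Along it, $L=L(W^*)-s(\tilde s-s)\sin^2\theta$. ∎

### 3.2. Analysis of the Hessian

Let $\ell$ be any polynomial. For $0\le i\le H$, define

$$\varphi_i(W)=G(W)\,W_{i:1}^{\mathsf T}.$$

Thus $\varphi_0=G$, while $\varphi_H=\nabla_{W_N}L$ vanishes at every critical point.

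We use rank-one variations of two layers, as in the landscape analyses [2, 7, 10]; see also [12]. Here they are applied along the trajectory, so they give information even when the Hessian at the limit vanishes.

**Proposition 3.2.** *Let a trajectory of (1) converge to $W^*$, with $G(W^*)\ne0$ and $\operatorname{rank}P(W^*)=r$. Let $i\in\{1,\dots,H\}$ be the least index such that $\varphi_i(W^*)=0$. Then*

$$\dim E^-+\dim\big(D\varphi_i(W^*)\,E^0\big)\ \ge\ d_*-r .$$

*Proof.* **Step 1: the variations.** Choose unit vectors $u,z$ such that $g(W)=u^{\mathsf T}\varphi_{i-1}(W)z$ is positive at $W^*$. Put $R=W_{H:i+1}$.

We identify $(k,h)\in\mathbb R^{d_i}\times\mathbb R^{d_H}$ isometrically with the variation $w$ given by $w_i=kz^{\mathsf T}$, $w_N=uh^{\mathsf T}$ and $w_j=0$ otherwise. Then

$$P(W+w)=P(W)+\Delta+\langle h,Rk\rangle\,uz^{\mathsf T}W_{i-1:1},\qquad \Delta=W_NRk\,z^{\mathsf T}W_{i-1:1}+u\,h^{\mathsf T}RW_{i:1}.$$

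Put $S(w)=|W_NRk|^2+|W_{i:1}^{\mathsf T}R^{\mathsf T}h|^2$. There is a constant $C>0$ such that, for $W$ near $W^*$,

$$\nabla^2L(w,w)=2g\langle h,Rk\rangle+\nabla^2\ell(\Delta,\Delta)\le 2g\langle h,Rk\rangle+C\,S(w). \tag{4}$$

Define the quadratic form $F_W(w)=2g\langle h,Rk\rangle+2C\,S(w)$.

Let $d=\min(d_i,d_H)\ge d_*$, $R^*=R(W^*)$ and $\rho=\operatorname{rank}R^*$. Then $r\le\rho\le d$. Take a singular value decomposition of $R(W(t))$ over $K$:

$$Rk_a=s_ah_a,\qquad R^{\mathsf T}h_a=s_ak_a,\qquad s_1\ge\dots\ge s_d\ge0 .$$

The orthonormal families $(k_a)$ and $(h_a)$ converge, and $s_a\to0$ exactly when $a>\rho$.

**Step 2: the singular values with nonzero limit.** Consider the following subspaces of $\operatorname{im}R^*$:

$$\mathcal N=\operatorname{im}R^*\cap\ker W_N^*,\qquad \mathcal F=\operatorname{im}(R^*W^*_{i:1}),\qquad \mathcal O=\operatorname{im}R^*\cap(\mathcal N+\mathcal F)^\perp .$$

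Since $r=\dim\mathcal F-\dim(\mathcal F\cap\mathcal N)$, we have $\dim\mathcal N+\dim\mathcal O=\rho-r$.

Fix a small $\tau>0$. For $\xi\in\mathcal N$ and $\zeta\in\mathcal O$, define $k\in(\ker R^*)^\perp$ and $h$ by

$$R^*k=\xi+\tau\zeta,\qquad h=-\tau\xi-\zeta .$$

At $W^*$, we have $\langle h,R^*k\rangle=-\tau(|\xi|^2+|\zeta|^2)$ and $S(w)=O(\tau^2)(|\xi|^2+|\zeta|^2)$. For $\tau$ small, $F_{W^*}$ is thus negative definite on this space of variations, which has dimension $\rho-r$.

Express these variations in the limiting vectors $k_a,h_a$ with $a\le\rho$, and use the same coefficients at time $t$. This gives a space $\mathcal W_1(t)$ of dimension $\rho-r$. By continuity, there is $\eta>0$ such that $F_{W(t)}(w)\le-\eta|w|^2$ on $\mathcal W_1(t)$ for large $t$.

**Step 3: the singular values that tend to zero.** Let $\mathcal W_2(t)$ consist of the variations $\sum_{a>\rho}y_a(k_a,-h_a)$. For large $t$, they satisfy

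$$F_{W(t)}(w)=-2g\sum_{a>\rho}s_ay_a^2+O\Big(\sum_{a>\rho}s_a^2y_a^2\Big)\le0 .$$

Let $w=w^1+w^2$ with $w^j\in\mathcal W_j(t)$. The form $\langle h,Rk\rangle$ has no cross term between the two spaces, and $S(w)\le2S(w^1)+2S(w^2)$. By (4),

$$\nabla^2L(W(t))(w,w)\le F_{W(t)}(w^1)+F_{W(t)}(w^2)\le-\eta|w^1|^2. \tag{5}$$

**Step 4: passage to the limit.** We may assume $\dim E^-<d-r$. The space $\mathcal W_1(t)\oplus\mathcal W_2(t)$ has dimension $d-r$. It therefore contains a subspace $\mathcal U(t)$ of dimension $d-r-\dim E^-$ that is orthogonal to every $e_a(t)$ with $\mu_a<0$. For unit $w\in\mathcal U(t)$, (2) and (5) give

$$\eta\,t\,|w^1|^2+\sum_{\mu_a>0}m_a\langle w,e_a\rangle^2\le\sum_{\mu_a=0}|m_a|\longrightarrow0 .$$

Let $\mathcal U$ be a limit of $\mathcal U(t)$ along a sequence $t\to\infty$. Then $\mathcal U\subset E^0$, and each $(k,h)\in\mathcal U$ satisfies $R^*k=0$, $R^{*\mathsf T}h=0$ and $|k|=|h|$.

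For such a variation, $\Delta=0$ at $W^*$, so $G$ does not change to first order. Consequently

$$u^{\mathsf T}\,D\varphi_i(W^*)w=u^{\mathsf T}\varphi_{i-1}(W^*)\,zk^{\mathsf T}=g(W^*)\,k^{\mathsf T}.$$

Hence $D\varphi_i(W^*)$ is injective on $\mathcal U$, which proves the proposition. ∎

## 4. On Conjecture (OVF) for Arbitrary $H$

The following theorem converts the count of Proposition 3.2 into a dimension bound. It assumes no regularity of the critical set.

**Theorem 4.1.** *Let $f$ be a polynomial on $\mathbb R^n$, let $\varphi$ be a $C^1$ map from $\mathbb R^n$ to a Euclidean space, and let $1\le c\le n$ be an integer. Consider the convergent trajectories of $\dot x=-\nabla f(x)$ such that*

$$\varphi(x_\infty)=0,\qquad \dim E^-+\dim\big(D\varphi(x_\infty)E^0\big)\ge c .$$

*Their initial points form a set of Hausdorff dimension at most $n-c$.*

### 4.1. A Substitute for Normal Hyperbolicity

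Fix a convergent trajectory $x=x(t)$. For $\delta\in\mathbb R^n$, define

$$b(t,\delta)=t\big(f(x+\delta)-f(x)-\langle\nabla f(x),\delta\rangle\big),$$

$$\pi=\nabla_\delta b=t\big(\nabla f(x+\delta)-\nabla f(x)\big),\qquad \nu=\sqrt{|\delta|^2+|\pi|^2}.$$

The vector $(\delta,\pi)$ is a chord of the manifold

$$\Lambda_t=\{(y,\,t\nabla f(y)):y\in\mathbb R^n\}\subset\mathbb R^{2n}.$$

The tangent plane of $\Lambda_t$ over $x(t)$ is the graph of $M(t)$. It converges to a plane $\Pi$, spanned by the limits of the orthonormal vectors $(e_a,m_ae_a)/\sqrt{1+m_a^2}$. The standard symplectic form vanishes on $\Pi$, and

$$\Pi\cap(\mathbb R^n\times0)=E^0\times0 . \tag{6}$$

We use the quasi-convex decomposition theorem with parameters of Kurdyka and Parusiński [11, §1]. There is a constant $\kappa\ge1$, depending only on $n$, with the following property. Every semialgebraic subset of $\mathbb R\times\mathbb R^{2n}$ has a finite semialgebraic partition such that any two points $z,\tilde z$ in a fibre $A_t$ of a piece $A$ are joined in $A_t$ by an arc of length at most $\kappa|z-\tilde z|$.

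**Lemma 4.2 (Flat pieces).** *For each $\varepsilon>0$, the family $(\Lambda_t)_{t\ge1}$ has a finite semialgebraic partition with the following property. For every convergent trajectory $x$, the point over $x(t)$ eventually stays in a single piece $A$. Whenever the points over $x(t)$ and $x(t)+\delta$ both lie in $A_t$,*

$$\operatorname{dist}\big((\delta,\pi),\Pi\big)\le\varepsilon\nu,\qquad |2b-\langle\delta,\pi\rangle|\le\varepsilon\nu^2 . \tag{7}$$

*Proof.* Put $\varepsilon_0=\varepsilon/(2\kappa^2)$. Partition the Grassmannian into finitely many semialgebraic sets of diameter at most $\varepsilon_0$, measured by the operator norm of orthogonal projections. Partition the family according to its tangent planes, and refine by the theorem just quoted.

By Lemma 2.4(c), the trajectory eventually stays in one piece $A$. All tangent planes at points of $A$ are then within $\varepsilon_0$ of $\Pi$.

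Join the two points by an arc in $A_t$ of length at most $\kappa\nu$, parametrized by arc length. Let $(\delta(s),\pi(s))$ be the chord from its initial point. The unit tangent is within $\varepsilon_0$ of $\Pi$, so this chord is within $\varepsilon_0\kappa\nu$ of $\Pi$. This gives the first inequality.

Since $db=\langle\pi,d\delta\rangle$ at fixed $t$, we have

$$2b-\langle\delta,\pi\rangle=\int\big(\langle\pi(s),d\delta(s)\rangle-\langle\delta(s),d\pi(s)\rangle\big).$$

The integrand is the symplectic form evaluated on the chord and the tangent. That form vanishes on $\Pi$, so the integral is at most $2\varepsilon_0\kappa^2\nu^2$ in absolute value. ∎

In the next lemma, $\partial_tb$ is taken at fixed $\delta$ and includes the dependence on $x(t)$.

**Lemma 4.3.** *For each convergent trajectory and each $\varepsilon>0$, there is $T$ such that, for all $t\ge T$ and $|\delta|\le1$,*

$$|2b-\langle\delta,\pi\rangle|\le\varepsilon\nu^2\quad\Longrightarrow\quad|t\,\partial_tb|\le4\varepsilon\nu^2 .$$

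*Proof.* The quantities $b$, $\pi$ and $\partial_tb$ are polynomials in $(t,x(t),\delta)$. If the lemma fails, Lemma 2.4(c) gives $\delta\in K^n$ with $0<|\delta|\le1$ that satisfies the hypothesis and violates the conclusion. As $K$ is ordered, one of two cases holds for all large $t$.

*Case $|\delta|\ge t^{-3}$.* Here $t^{-3}\le\nu\le Ct$, so $\nu'/\nu$ tends to some $\lambda\in[-3,1]$. The germs $\delta/\nu$ and $b/\nu^2$ are bounded. By Lemma 2.4(a),

$$\delta'=\lambda\delta+o(\nu),\qquad \big(b(t,\delta(t))\big)'=2\lambda b+o(\nu^2).$$

The chain rule gives $\big(b(t,\delta(t))\big)'=t\partial_tb+\langle\pi,\delta'\rangle$. Therefore

$$t\,\partial_tb=\lambda\big(2b-\langle\delta,\pi\rangle\big)+o(\nu^2).$$

This is at most $(3\varepsilon+o(1))\nu^2$ in absolute value, a contradiction.

*Case $|\delta|<t^{-3}$.* Taylor expansion in $\delta$ gives

$$\pi=M\delta+O(t|\delta|^2),\qquad t\,\partial_tb=\tfrac12\langle M'\delta,\delta\rangle+O(t^2|\delta|^3).$$

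The errors are $o(|\delta|)$ and $o(|\delta|^2)$, respectively. With $\delta_a=\langle e_a,\delta\rangle$, we get $\nu^2\sim\sum_a(1+m_a^2)\delta_a^2$. Moreover,

$$\langle M'\delta,\delta\rangle=\sum_am_a'\delta_a^2+2\sum_am_a\delta_a\langle e_a',\delta\rangle .$$

By Lemma 2.4(a), $e_a'\to0$, and $m_a'\to0$ if $m_a$ is bounded. If $|m_a|\to\infty$, then $m_a=O(t)$ and Lemma 2.4(b) give $m_a'=O(|m_a|)=o(m_a^2)$. Hence $t\partial_tb=o(\nu^2)$, again a contradiction. ∎

We can now build a monotone quantity for pairs of trajectories. It plays the role of the quadratic forms that define invariant cones in hyperbolic dynamics.

**Proposition 4.4 (Monotonicity).** *Let $0<\beta\le\frac12$ and $0<\varepsilon\le\beta^2/80$. Suppose that every nonzero exponent of $x$ has absolute value at least $2\beta$, and let $T\geq1$ be as in Lemma 4.3. Let $x+\delta$ be a second trajectory such that $|\delta|\le1$ and (7) hold for $t\ge T$. Put*

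$$Q(t)=b(t,\delta(t))-\tfrac\beta2|\delta(t)|^2 .$$

*Then $|Q|\le\nu^2$, and $t^{2\beta}Q(t)$ is nonincreasing on $[T,\infty)$.*

*Proof.* The bound on $|Q|$ follows from (7). Since $\delta'=-\pi$, direct computation gives

$$Q'+2\beta Q=-|\pi-\beta\delta|^2+t\,\partial_tb+\beta\big(2b-\langle\delta,\pi\rangle\big)\le-|\pi-\beta\delta|^2+5\varepsilon\nu^2 .$$

If $\mu=0$ or $|\mu|\ge2\beta$, then $|\mu-\beta|/\sqrt{1+\mu^2}\ge\beta/2$, where the quotient is read as $1$ for $\mu=\pm\infty$. So $|\pi-\beta\delta|\ge\beta\nu/2$ for vectors of $\Pi$. For our chord, (7) then gives

$$|\pi-\beta\delta|\ge\tfrac\beta2(1-\varepsilon)\nu-2\varepsilon\nu\ge\tfrac\beta4\nu .$$

Since $5\varepsilon\le\beta^2/16$, we conclude that $Q'+2\beta Q\le0$. ∎

### 4.2. Computation of Dimensions

*Proof of Theorem 4.1.* Fix $\theta\in(0,1)$. We split the trajectories into countably many classes and show that the initial points of each class have dimension at most $(n-c)/\theta$. Letting $\theta\to1$ then proves the theorem.

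**Step 1: the classes.** For each rational $\varepsilon>0$, fix a partition as in Lemma 4.2. Given a trajectory $x$ as in the theorem, put

$$p=\dim E^+,\qquad V_x=E^0\cap\ker D\varphi(x_\infty).$$

The hypothesis says that $\dim V_x\le n-c-p$. Make the following choices, in order.

1. Choose a rational $\alpha>0$ with $t^\alpha(x-x_\infty)\to0$. By Lemma 2.4(a), also $t^{1+\alpha}\dot x\to0$.

2. Choose a rational $\beta$ with $0<\beta\le\min(\frac12,(1-\theta)\alpha)$ and $2\beta\le|\mu_a|$ for all nonzero exponents.

3. Choose a rational $\varepsilon\in(0,\beta^2/80]$ such that no unit vector $v\perp V_x$ satisfies both $D\varphi(x_\infty)v=0$ and $\operatorname{dist}((v,0),\Pi)\le\varepsilon$. This is possible by (6) and compactness. Let $A$ be the piece in which the trajectory eventually stays.

4. Choose an integer $T\geq1$ with $T^{-\alpha}\le\frac18$, so large that the following hold for $t\ge T$: the trajectory is in $A$; Lemma 4.3 applies; $m_a(t)<\beta/2$ whenever $\mu_a\le0$; and
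$$|x(t)-x_\infty|+t|\dot x(t)|\le t^{-\alpha}. \tag{8}$$

5. The form $M(T)-\beta I$ is negative definite on a subspace of codimension $p$. It is therefore negative definite on the kernel of some rational linear map $\Psi:\mathbb R^n\to\mathbb R^p$. By Taylor's formula, there are an integer $l\geq1$ and a rational ball $B\ni x(T)$ such that
$$x(T)+\delta\in B\ \text{ and }\ |\Psi\delta|\le|\delta|/l\quad\Longrightarrow\quad b(T,\delta)-\tfrac\beta2|\delta|^2\le-|\delta|^2/l . \tag{9}$$
We take $B$ of diameter at most $T^{-\alpha}$.

There are countably many tuples $(p,\alpha,\beta,\varepsilon,A,T,\Psi,l,B)$. Fix one, and let $\mathcal C$ be the class of trajectories that received it.

For $x,\tilde x\in\mathcal C$, write $\delta=\tilde x-x$ and $\delta_\infty=\tilde x_\infty-x_\infty$. By (8), $|\delta(t)|\le5T^{-\alpha}\le1$ for $t\ge T$. Hence (7) and Proposition 4.4 apply to every such pair.

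**Step 2: the set of limits.** Let $Z=\{x_\infty:x\in\mathcal C\}$ and $k=n-c-p$. By (8), $\pi(t)\to0$. Passing to the limit in (7) gives

$$\operatorname{dist}\big((\delta_\infty,0),\Pi\big)\le\varepsilon|\delta_\infty| .$$

Let $v$ be a limit of unit secants of $Z$ at $x_\infty$. Then $\operatorname{dist}((v,0),\Pi)\le\varepsilon$. Also $D\varphi(x_\infty)v=0$, because $\varphi$ vanishes on $Z$. By choice 3, $v$ is not orthogonal to $V_x$.

By compactness, each $z\in Z$ therefore admits a rational linear map $\Xi:\mathbb R^n\to\mathbb R^k$ and an integer $j\geq1$ such that

$$|\tilde z-z|\le j\,|\Xi(\tilde z-z)|\qquad\text{for all }\tilde z\in Z\text{ with }|\tilde z-z|\le1/j .$$

Group the points of $Z$ by $(\Xi,j)$, and cut each group into countably many sets of diameter at most $1/j$. On each of these sets, $\Xi$ has a Lipschitz inverse. So $Z$ is a countable union of Lipschitz images of subsets of $\mathbb R^k$, and

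$$\dim_{\mathcal H}(Z\times\mathbb R^p)\le k+p=n-c . \tag{10}$$

**Step 3: recovering a trajectory from its limit.** Let $x\ne\tilde x$ belong to $\mathcal C$. Suppose first that $|\Psi\delta(T)|\le|\delta(T)|/l$. By (9) and Proposition 4.4,

$$\nu(t)^2\ge-Q(t)\ge(T/t)^{2\beta}\,|\delta(T)|^2/l\qquad(t\ge T).$$

Put $\gamma=T^\beta l^{-1/2}|\delta(T)|$. Together with (8), this gives

$$\gamma\,t^{-\beta}\le\nu(t)\le|\delta_\infty|+2t^{-\alpha}\qquad(t\ge T).$$

Take $t=(4/\gamma)^{1/(\alpha-\beta)}$, which is at least $T$ because $\gamma\le T^{\beta-\alpha}$. Then $\gamma t^{-\beta}=4t^{-\alpha}$, so

$$|\delta_\infty|\ge2t^{-\alpha}=2(\gamma/4)^{\alpha/(\alpha-\beta)} .$$

Thus $|\delta(T)|\le C|\delta_\infty|^{1-\beta/\alpha}$. In the remaining case, $|\delta(T)|\le l|\Psi\delta(T)|$.

All these quantities are bounded on $\mathcal C$, and $1-\beta/\alpha\ge\theta$. In both cases, therefore,

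$$|\delta(T)|\le C\big(|\delta_\infty|+|\Psi\delta(T)|\big)^{\theta},$$

with $C$ depending only on the class. So $x(T)$ is a $\theta$-Hölder function of $(x_\infty,\Psi x(T))\in Z\times\mathbb R^p$.

By (10), the set $\{x(T):x\in\mathcal C\}$ has dimension at most $(n-c)/\theta$. The time-$T$ map of the flow is a diffeomorphism between open sets, so the initial points satisfy the same bound. ∎

### 4.3. Proof of the Upper Bounds

*Proof of Theorem 2.7.* By Proposition 3.2, every trajectory in question satisfies the hypothesis of Theorem 4.1 with $f=L$, $c=d_*-r$ and one of the maps $\varphi_1,\dots,\varphi_H$. ∎

*Proof of Theorem 2.6(i).* Every trajectory converges, and the polynomial $L$ has finitely many critical values. For small $\epsilon>0$, a trajectory therefore converges to a global minimum if and only if it enters the open set $\{L<\min L+\epsilon\}$. So $\mathcal B$ is closed.

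By Lemma 3.1, a trajectory starting in $\mathcal B$ has a limit with $G\neq0$ and product of rank $r\le\min(q-1,d_*)$.

- If $r<d_*$, then $d_*-r\ge c$, and Theorem 2.7 applies.
- If $r=d_*$, then $d_*<q$ and $c=1$. Lemma 3.1 gives $E^-\ne0$, so Theorem 4.1 applies with $\varphi=0$. ∎

**Remark 4.5.** By (3), a critical point with $G\ne0$ has $r<\min(d_x,d_y)$. Suppose that $\ell$ is any convex polynomial and $d_*\ge\min(d_x,d_y)$. Theorem 2.7 then shows that, outside a set of codimension at least $d_*-\min(d_x,d_y)+1$, every bounded trajectory converges to a global minimum. This covers bounded trajectories in matrix sensing and matrix completion.

### 4.4. Proof of the Lower Bound

When $c=1$, the obstruction below is the disconnectedness of a fibre of the product map, studied in [17]. For $c>1$ we use a higher homotopy group. This part does not depend on Theorem 2.3.

*Proof of Theorem 2.6(ii).* Put $k=\min(d_*,q)$, so that $c=d_*-k+1$. By hypothesis, $\bar Y$ has a unique best approximation of rank at most $d_*$, and it has rank $k$. Write the corresponding optimal product as $UC$, where $U\in\mathbb R^{d_y\times k}$ has orthonormal columns and $C$ has rank $k$.

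With $X$ of full row rank, $\ell$ is coercive. Uniqueness therefore gives $\epsilon>0$ such that $U^{\mathsf T}P(W)$ has rank $k$ throughout

$$\Omega=\{L<\min L+\epsilon\}.$$

Choose a hidden layer $j$ with $d_j=d_*$. The map $\Theta(W)=W_{N:j+1}^{\mathsf T}U$ sends $\Omega$ continuously into the space $\mathcal V$ of $d_*\times k$ matrices of rank $k$.

For $\omega\in\mathbb R^c$, put

$$J_j=J(\omega)=\begin{pmatrix}I_{k-1}&0\\0&\omega\end{pmatrix}\in\mathbb R^{d_*\times k}.$$

For every other hidden layer $i$, fix $J_i\in\mathbb R^{d_i\times k}$ with orthonormal columns. Define $W(\omega)$ by

$$W_1=J_1C,\qquad W_i=J_iJ_{i-1}^{\mathsf T}\quad(2\le i\le H),\qquad W_N=UJ_H^{\mathsf T}.$$

The map $\omega\mapsto W(\omega)$ is affine and injective, so $D=\{W(\omega):|\omega|\le1\}$ is a flat disc of dimension $c$. When $|\omega|=1$, we have $P(W(\omega))=UC$ and $\Theta(W(\omega))=J(\omega)$.

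The map $J:S^{c-1}\to\mathcal V$ is not null-homotopic. If $c=1$, its two values have determinants of opposite signs. If $c\ge2$, the space $\mathcal V$ deformation retracts onto the Stiefel manifold of orthonormal $k$-frames in $\mathbb R^{d_*}$. There $J$ generates the group $\pi_{d_*-k}$, which is $\mathbb Z$ or $\mathbb Z/2$ [16, §25.6]. Hence $\partial D$ is not contractible in $\Omega$. The same holds for $\partial D+v$, for all sufficiently small $v\in\mathcal X$.

Suppose that such a disc $D+v$ misses $\mathcal B$. Each of its points then eventually enters $\Omega$, which is open and forward invariant. By compactness, the flow carries the whole disc into $\Omega$ in finite time, while its boundary never leaves $\Omega$. This contracts $\partial D+v$ in $\Omega$, a contradiction.

So $D+v$ meets $\mathcal B$ for every small $v$. The orthogonal projection of $\mathcal B$ along the plane of $D$ thus contains a ball of dimension $n-c$. Projections do not increase Hausdorff measure, so $\mathcal H^{n-c}(\mathcal B)>0$. ∎

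Under the same hypotheses, these discs show that Corollary 2.8(ii) fails for families with $c$ parameters.

## 5. Conclusion

Depth creates degenerate saddle points. When the optimal prediction is unique, however, it does not change the codimension of the set of initializations attracted to saddles. That codimension is $1+\max(d_*-q,0)$. The set of global minima forces an exceptional set of this size for topological reasons, and the dynamics produces nothing of larger dimension.

Several questions remain open.

- Our argument gives Hölder parametrizations with exponents arbitrarily close to one. It does not show that $\mathcal B$ is countably rectifiable.
- When $d_*<q$ and $\sigma_{d_*}=\sigma_{d_*+1}$, we have only the upper bound on the dimension.
- We do not treat gradient descent with a positive step size, or the unbounded trajectories that can occur for non-coercive losses.

## References

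[1] E. M. Achour, U. L. Hryniewicz and M. Westdickenberg, Avoidance of non-strict saddle points by blow-up, arXiv:2511.23268.

[2] E. M. Achour, F. Malgouyres and S. Gerchinovitz, The loss landscape of deep linear neural networks: a second-order analysis, arXiv:2107.13289.

[3] S. Arora, N. Cohen, N. Golowich and W. Hu, A convergence analysis of gradient descent for deep linear neural networks, *ICLR*, 2019.

[4] M. Aschenbrenner, L. van den Dries and J. van der Hoeven, *Asymptotic Differential Algebra and Model Theory of Transseries*, Princeton University Press, 2017.

[5] B. Bah, H. Rauhut, U. Terstiege and M. Westdickenberg, Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers, *Inf. Inference* 11 (2022), 307–353.

[6] P. Baldi and K. Hornik, Neural networks and principal component analysis: learning from examples without local minima, *Neural Networks* 2 (1989), 53–58.

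[7] Y. Chitour, Z. Liao and R. Couillet, A geometric approach of gradient descent algorithms in linear neural networks, arXiv:1811.03568.

[8] Ding, Non-oscillation of real analytic gradient trajectories, preprint, 2026, arXiv:2612.21513.

[9] A. Eftekhari, Training linear neural networks: non-local convergence and complexity results, *ICML*, 2020.

[10] K. Kawaguchi, Deep learning without poor local minima, *NeurIPS*, 2016.

[11] K. Kurdyka and A. Parusiński, Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture, *Adv. Stud. Pure Math.* 43 (2006), 137–177.

[12] T. Laurent and J. von Brecht, Deep linear networks with arbitrary loss: all local minima are global, *ICML*, 2018.

[13] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, First-order methods almost always avoid strict saddle points, *Math. Program.* 176 (2019), 311–337.

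[14] S. Łojasiewicz, Sur les trajectoires du gradient d'une fonction analytique, *Seminari di Geometria 1982–1983*, Bologna, 1984, 115–117.

[15] H. Min, R. Vidal and E. Mallada, On the convergence of gradient flow on multi-layer linear models, *ICML*, 2023.

[16] N. Steenrod, *The Topology of Fibre Bundles*, Princeton University Press, 1951.

[17] M. Trager, K. Kohn and J. Bruna, Pure and spurious critical points: a geometric study of linear networks, *ICLR*, 2020.

[18] *Non-oscillation of gradient trajectories for definable potentials*, preprint, 2026, arXiv:2612.33902.
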